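\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\begin{document}

\title{A Short Stability Proof for Composite Learning Backstepping With High-Order Tuners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Li, Wen, and Pan stated a stability theorem for composite learning backstepping control of strict-feedback systems. For given bounds on the initial state and the parameters, it asserts that some choice of control gains and filter constants makes the closed loop uniformly ultimately bounded. The tracking error and the excited parameter errors then converge exponentially once the learning algorithm observes interval excitation, or partial interval excitation with a set of active channels that no longer changes. This paper gives a short, self-contained proof. Large gains confine the tracking errors to a box, and one slow filter pole keeps the derivatives of the parameter estimate small. A single differential inequality settles both excitation cases. The adaptation gains and the other filter poles are arbitrary, and the identifiability assumption of the original statement is not needed.
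\end{abstract}

\begin{IEEEkeywords}
Adaptive backstepping, composite learning, high-order tuner, interval excitation, semiglobal stability.
\end{IEEEkeywords}

Backstepping is the standard route to adaptive control when the unknown parameters are not matched with the input. In its modular form \cite[Chs.~5--6]{KKK}, the controller and the identifier are designed separately, and nonlinear damping protects the loop against the estimation error and its derivative.

A high-order tuner \cite{Morse} makes several derivatives of the estimate available, so that the controller can cancel them. Such tuners were used for backstepping in \cite{NV,NGP}, with the damping retained. Composite learning \cite{PY} has a different purpose: it feeds stored data into the adaptive law, so that interval excitation (IE) can replace persistent excitation. Convergence of the excited part of the parameter error is studied in \cite{Shen} for another adaptive law.

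Shi, Li, Wen, and Pan \cite{SLWP} combined tuners and composite learning in a composite learning backstepping control (CLBC) law with no nonlinear damping. Their main result, \cite[Th.~2]{SLWP}, is stated there without proof. As I recall it, the earlier version \cite{SWP} uses joint Lyapunov functions for the tracking and estimation errors, and takes the filter fast so that the filtered regressor is close to the true one. I could not consult that text, and nothing below relies on it. Any proof faces two circular dependencies:
\begin{enumerate}
\item The gains must dominate the regressor, but the regressor and the initial tracking error grow with the gains;
\item The regressor depends on derivatives of the estimate, which depend on the filtered regressor.
\end{enumerate}
This paper breaks each by an elementary step:
\begin{enumerate}
\item The gains are chosen one at a time, together with a box on whose faces the troublesome terms cancel;
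\item One filter pole $\alpha_1$ is then taken small, and an integral estimate shows that the derivatives of the estimate are $O(\alpha_1^{1/3})$, uniformly in time.
\end{enumerate}
The proof needs no joint Lyapunov function, no comparison of the regressor with its filtered version, and no bound on the derivative of the regressor. Like \cite[Th.~2]{SLWP}, the result asserts that suitable parameters exist for a given ball of initial conditions. It does not certify a prescribed tuning.

The ingredients have classical origins. Choosing gains successively on compact sets is the idea of semiglobal backstepping \cite{TP}, checking the faces of a box is a standard invariance test \cite{Blanchini}, and slow adaptation is a familiar device \cite{Anderson}. The cubic estimate \eqref{cubic} adapts Tao's alternative to Barbalat's lemma \cite{Tao}.

\textit{Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, $\Omega_c$ is the closed ball of radius $c$ about the origin, $\sigma_{\min}$ is the smallest singular value, and $A\ge B$ means that $A-B$ is positive semidefinite. $H[f]$ is the response of a filter $H(s)$ to the input $f$ from zero initial state.

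\section{Problem Formulation}

The plant is the strict-feedback system
\begin{equation}\label{plant}
\begin{aligned}
\dot x_i&=\bm\varphi_i^T(\bm x_i)\bm\theta+x_{i+1},\quad 1\le i<n,\\
\dot x_n&=\bm\varphi_n^T(\bm x)\bm\theta+\beta(\bm x)u,
\end{aligned}
\end{equation}
where $\bm x_i:=[x_1,\dots,x_i]^T$, $\bm x:=\bm x_n$, and $\bm\theta\in\Omega_{c_\theta}\subset\mathbb R^N$ is constant and unknown. The output $x_1$ is to track a reference $y_{\rm r}$. Fix a window length $\tau_{\rm d}>0$.

\textit{Definition 1:} A regressor $F(t)\in\mathbb R^{N\times n}$ is of IE at time $T$ with level $\sigma>0$ if $\int_{T-\tau_{\rm d}}^{T}FF^Td\tau\ge\sigma I$.

\textit{Definition 2:} It is of partial IE if the same inequality holds for the submatrix formed by a nonempty proper subset of its rows. The rows are called channels.

\section{Modular Backstepping Control Design}

This section and the next recall the controller of \cite{SLWP}.

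\textit{Assumption 1:} There is $c_{\rm r}$ with $|y_{\rm r}^{(j)}|\le c_{\rm r}$ for $0\le j\le n$, the function $\beta$ never vanishes, and $\bm\varphi_i\in\mathcal C^{n-i}$.

Let $\hat{\bm\theta}$ be the estimate, $\tilde{\bm\theta}:=\bm\theta-\hat{\bm\theta}$, and $v_0=e_0:=0$. Given gains $k_i>0$, define for $i=1$ to $n$
\begin{align}
e_i&:=x_i-v_{i-1}-y_{\rm r}^{(i-1)},\qquad v_i:=-k_ie_i+g_i,\label{ev}\\
\bm\psi_i&:=\bm\varphi_i-\sum_{j=1}^{i-1}\frac{\partial v_{i-1}}{\partial x_j}\bm\varphi_j,\notag\\
g_i&:=-e_{i-1}-\bm\psi_i^T\hat{\bm\theta}+\sum_{j=1}^{i-1}\frac{\partial v_{i-1}}{\partial x_j}x_{j+1}\notag\\
&\qquad+\sum_{j=1}^{i-1}\bigg(\frac{\partial v_{i-1}}{\partial\hat{\bm\theta}^{(j-1)}}\hat{\bm\theta}^{(j)}
+\frac{\partial v_{i-1}}{\partial y_{\rm r}^{(j-1)}}y_{\rm r}^{(j)}\bigg).\notag
\end{align}
The control law is
\begin{equation}\label{u}
u=\big(v_n+y_{\rm r}^{(n)}\big)/\beta(\bm x).
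\end{equation}
Collect the arguments other than $\bm x$ in
\[
\bm w:=\big(\hat{\bm\theta},\dots,\hat{\bm\theta}^{(n-1)},y_{\rm r},\dots,y_{\rm r}^{(n-1)}\big).
\]
Induction on $i$ gives the following triangular structure.
\begin{itemize}
\item[(S)] $e_i$, $\bm\psi_i$, and $g_i$ are $\mathcal C^{n-i}$ functions of $(\bm x_i,\bm w)$. The only design parameters in these functions are $k_1,\dots,k_{i-1}$.
\end{itemize}
Differentiating $e_i$ along \eqref{plant}, with $e_{n+1}:=0$, gives
\begin{equation}\label{err}
\dot e_i=-e_{i-1}-k_ie_i+e_{i+1}+\bm\psi_i^T\tilde{\bm\theta}.
\end{equation}
In vector form, $\dot{\bm e}=\Lambda\bm e+\Phi^T\tilde{\bm\theta}$, where $\Phi:=[\bm\psi_1,\dots,\bm\psi_n]$ and $\Lambda+\Lambda^T=-2\operatorname{diag}(k_i)$. Hence, if all $k_i\ge1$,
\begin{equation}\label{semi}
\|\exp(\Lambda t)\|\le\exp(-t),\quad t\ge0.
\end{equation}

\section{Composite Learning Design}

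The identifier uses the swapping filters
\begin{equation}\label{swap}
\begin{aligned}
\dot{\bm\eta}&=\Lambda\bm\eta+\Phi^T\hat{\bm\theta},&\bm\eta(0)&=-\bm e(0),\\
\dot\Phi_{\rm s}^T&=\Lambda\Phi_{\rm s}^T+\Phi^T,&\Phi_{\rm s}(0)&=\bm0,
\end{aligned}
\end{equation}
and, with integrands set to zero at negative times,
\[
\Psi(t):=\int_{t-\tau_{\rm d}}^t\!\Phi_{\rm s}\Phi_{\rm s}^Td\tau,\quad
\bm q(t):=\int_{t-\tau_{\rm d}}^t\!\Phi_{\rm s}(\bm e+\bm\eta)d\tau.
\]
The set of active channels is $\mathcal I(t):=\{j:\Psi_{jj}(t)>0\}$. This is the ideal activity test that \cite{SLWP} adopts for its analysis.

Algorithm 1 of \cite{SLWP} stores an index set $\mathcal J$, a level $\sigma_{\rm c}$, and a time $t_{\rm e}$. Initially $\mathcal J=\emptyset$, $t_{\rm e}=0$, and $\sigma_{\rm c}$ equals a threshold $\sigma>0$. Let $\Psi_\zeta$ and $\tilde{\bm\theta}_\zeta$ be the principal submatrix of $\Psi$ and the subvector of $\tilde{\bm\theta}$ indexed by $\mathcal J$. At each sampling instant $t=0,T_{\rm s},2T_{\rm s},\dots$, the algorithm performs two steps:
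\begin{enumerate}
\item[(i)] If $\mathcal I(t)\not\subseteq\mathcal J$, start a new \emph{stage}: $\mathcal J\leftarrow\mathcal I(t)$, $\sigma_{\rm c}\leftarrow\sigma$.
\item[(ii)] If $\mathcal J\ne\emptyset$ and $\sigma_{\min}(\Psi_\zeta(t))\ge\sigma_{\rm c}$, make a \emph{record}: $\sigma_{\rm c}\leftarrow\sigma_{\min}(\Psi_\zeta(t))$, $t_{\rm e}\leftarrow t$.
\end{enumerate}
Following \cite{SLWP}, Definitions 1 and 2 are applied to $\Phi_{\rm s}$, with the level $\sigma$ and the channels of the current stage. Thus IE at $T_{\rm e}$ means $\Psi(T_{\rm e})\ge\sigma I$, and partial IE at $T_{\rm a}$ means $\Psi_\zeta(T_{\rm a})\ge\sigma I$. Both times are understood to be sampling instants (see Remark~2).

Let
\[
H(s):=\prod_{i=1}^{n-1}\frac{\alpha_i}{s+\alpha_i},\qquad\alpha_i>0.
\]
Its impulse response $h$ is nonnegative and has integral one. For $n=1$, $h$ is the unit impulse and all conditions on the $\alpha_i$ are void. Put $\Phi_{\rm f}:=H[\Phi]$, $Q:=H[\Psi(t_{\rm e})]$, and
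\begin{align*}
\bm\epsilon&:=H[\dot{\bm e}-\Lambda\bm e+\Phi^T\hat{\bm\theta}]-\Phi_{\rm f}^T\hat{\bm\theta},\\
\bm\xi&:=H[\bm q(t_{\rm e})]-Q\hat{\bm\theta},
\end{align*}
where $H[\dot{\bm e}]$ is realized as $sH[\bm e]-h\bm e(0)$. The tuner is
\begin{equation}\label{hot}
\dot{\hat{\bm\theta}}=\kappa_1\Phi_{\rm f}\bm\epsilon+\kappa_2\bm\xi,\qquad\kappa_1,\kappa_2>0,
\end{equation}
and the higher derivatives in $\bm w$ come from differentiating \eqref{hot}.

Both $\bm e+\bm\eta$ and $\Phi_{\rm s}^T\bm\theta$ solve $\dot{\bm p}=\Lambda\bm p+\Phi^T\bm\theta$ with $\bm p(0)=\bm0$. Hence $\bm q=\Psi\bm\theta$ and $\bm\xi=Q\tilde{\bm\theta}$. Also $\bm\epsilon=\Phi_{\rm f}^T\tilde{\bm\theta}$ by \eqref{err}. So \eqref{hot} reads
\begin{equation}\label{M}
\dot{\hat{\bm\theta}}=M\tilde{\bm\theta},\qquad M:=\kappa_1\Phi_{\rm f}\Phi_{\rm f}^T+\kappa_2Q\ge0.
\end{equation}
By \eqref{M}, $\hat{\bm\theta}^{(1)},\dots,\hat{\bm\theta}^{(n-1)}$ are polynomials in $\tilde{\bm\theta}$ and the filter states $\Phi_{\rm f}^{(l)},Q^{(l)}$, $0\le l\le n-2$, and they vanish when these states do. They are therefore continuous in time and zero at $t=0$.

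Between sampling instants, the closed loop is an ordinary differential equation in $\bm x$, $\hat{\bm\theta}$, $\Phi_{\rm s}$, and these filter states, with right-hand side continuous in the state. Solutions thus exist, and a bounded maximal solution is defined on $[0,\infty)$. All estimates below hold for every solution, so uniqueness is not needed.

\section{Theoretical Guarantees}

\subsection{Parameter Convergence Results}

Both excitation cases are covered by one condition on a sampling instant $T$:
\begin{itemize}
\item[(E)] $\Psi_\zeta(T)\ge\sigma I$, and $\mathcal I(t)\subseteq\mathcal J$ for all $t\ge T$, where $\mathcal J\neq\emptyset$ is the set stored after step (i) at time $T$.
\end{itemize}

\textit{Theorem 1:} Let Assumption 1 hold, and let all $k_i\ge1$, $b>0$, and $\|\tilde{\bm\theta}(0)\|\le d$. Every closed-loop solution has the following properties.
\begin{enumerate}
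\item $\|\tilde{\bm\theta}(t)\|\le d$ as long as the solution exists.
\item There is $\alpha^*>0$, depending only on $b$, $d$, $n$, $\kappa_1$, $\kappa_2$, $\tau_{\rm d}$, and $\alpha_2,\dots,\alpha_{n-1}$, such that if $\alpha_1\le\alpha^*$ and $\|\Phi\|\le b$ on $[0,t_1]$, then $\|\hat{\bm\theta}^{(j)}\|\le1/2$ on $[0,t_1]$ for $1\le j\le n-1$.
\item If $\|\Phi\|\le b$ on $[0,\infty)$ and (E) holds, then
\[
\|\tilde{\bm\theta}_\zeta(t)\|+\|\Phi^T(t)\tilde{\bm\theta}(t)\|\le C\exp(-\lambda(t-T))
\]
for $t\ge T$, where $C,\lambda>0$ depend only on $b$, $d$, and the design parameters.
\end{enumerate}

\begin{IEEEproof}
1) By \eqref{M},
\begin{equation}\label{diss}
\tfrac12\tfrac{d}{dt}\|\tilde{\bm\theta}\|^2=-\tilde{\bm\theta}^TM\tilde{\bm\theta}\le0.
\end{equation}

2) We may assume $n\ge2$ and $\alpha_1\le1$. Work on $[0,t_1]$. By \eqref{semi} and \eqref{swap}, $\|\Phi_{\rm s}\|\le b$, so $\|\Psi\|\le\tau_{\rm d}b^2$. In the supremum norm, $L_i:=\alpha_i/(s+\alpha_i)$ has gain at most $1$, and $sL_i=\alpha_i(1-L_i)$ has gain at most $2\alpha_i$. Hence $s^jH$ has gain at most $2^j\alpha_1\cdots\alpha_j$ for $0\le j\le n-1$. By the product rule, there is $m$, depending only on the quantities listed in 2), such that almost everywhere
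\[
\|M\|\le m,\qquad\|M^{(j)}\|\le m\alpha_1\quad(1\le j\le n-1).
\]
Let $\bm\omega:=\dot{\hat{\bm\theta}}=M\tilde{\bm\theta}$. Since $M^2\le mM$, \eqref{diss} gives $\int_0^t\|\bm\omega\|^2d\tau\le md^2/2$. Since $\dot{\bm\omega}=-M\bm\omega+\dot M\tilde{\bm\theta}$ and $M\ge0$, we have $\bm\omega^T\dot{\bm\omega}\le md\alpha_1\|\bm\omega\|$. As $\bm\omega(0)=\bm0$,
\begin{equation}\label{cubic}
\|\bm\omega(t)\|^3=3\int_0^t\|\bm\omega\|\,\bm\omega^T\dot{\bm\omega}\,d\tau\le\tfrac32m^2d^3\alpha_1.
\end{equation}
For $1\le j\le n-2$, differentiating \eqref{M} $j$ times gives
\[
\|\hat{\bm\theta}^{(j+1)}\|\le md\alpha_1+2^jm\max_{1\le l\le j}\|\hat{\bm\theta}^{(l)}\|.
\]
By induction, $\|\hat{\bm\theta}^{(j)}\|\le m'\alpha_1^{1/3}$ for $1\le j\le n-1$, where $m'>0$ depends only on $m$, $d$, and $n$. Take $\alpha^*:=\min\{1,(2m')^{-3}\}$.

3) Let $P$ be the diagonal projection onto the coordinates in $\mathcal J$, and let $P':=I-P$. By (E), no stage starts after $T$. The current stage has a record at or before $T$, since otherwise $\sigma_{\rm c}=\sigma$ at $T$ and step (ii) makes one. So for $t\ge T$ the time $t_{\rm e}$ is a record of this stage, whence $\mathcal I(t_{\rm e})\subseteq\mathcal J$ and $\Psi_\zeta(t_{\rm e})\ge\sigma I$. Moreover, (E) gives $P'\Phi_{\rm s}=\bm0$ on $[T,\infty)$, which by \eqref{swap} forces $P'\Phi=\bm0$ there. Thus, for $t\ge T$,
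\begin{equation}\label{inputs}
P'\Phi=\bm0,\qquad\Psi(t_{\rm e})P'=\bm0,\qquad\Psi(t_{\rm e})\ge\sigma P.
\end{equation}
Let $\rho(t):=\int_{t-T}^\infty h\,d\tau$ be the weight that the filter gives to times before $T$, with $\rho=0$ if $n=1$. It decays exponentially in $t-T$. Convolving with $h$, and using \eqref{inputs} together with $\|\Phi\|\le b$ and $0\le\Psi\le\tau_{\rm d}b^2I$, we obtain
\[
\|P'\Phi_{\rm f}\|\le b\rho,\quad\|QP'\|\le\tau_{\rm d}b^2\rho,\quad Q\ge\sigma(1-\rho)P.
\]
With $a:=\kappa_2\sigma$ and $c:=(\kappa_1+\kappa_2\tau_{\rm d})b^2$, it follows that $M\ge a(1-\rho)P$ and $\|MP'\|\le c\rho$. Hence $\bm\vartheta:=P\tilde{\bm\theta}$ satisfies
\begin{align*}
\tfrac12\tfrac{d}{dt}\|\bm\vartheta\|^2&=-\bm\vartheta^TM\bm\vartheta-\bm\vartheta^TMP'\tilde{\bm\theta}\\
&\le-a\|\bm\vartheta\|^2+(a+c)d^2\rho.
\end{align*}
Integrating this linear inequality from $\|\bm\vartheta(T)\|\le d$ shows that $\|\tilde{\bm\theta}_\zeta\|=\|\bm\vartheta\|$ decays exponentially in $t-T$. So does $\Phi^T\tilde{\bm\theta}$, which equals $\Phi^T\bm\vartheta$ by \eqref{inputs}.
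\end{IEEEproof}

\subsection{Closed-Loop Stability Results}

The next theorem contains \cite[Th.~2]{SLWP}. It does not need the identifiability condition \cite[Assumption~2]{SLWP}, and it allows the ultimate bound on $\bm e$ to be prescribed.

\textit{Theorem 2:} Let Assumption 1 hold, and fix arbitrary positive numbers $c_0$, $c_\theta$, $\delta$, $\kappa_1$, $\kappa_2$, $\tau_{\rm d}$, $\sigma$, $T_{\rm s}$, and $\alpha_2,\dots,\alpha_{n-1}$. There are gains $k_1,\dots,k_n$ and $\alpha^*>0$ with the following property. If $0<\alpha_1\le\alpha^*$, $\bm x(0)\in\Omega_{c_0}$, and $\bm\theta,\hat{\bm\theta}(0)\in\Omega_{c_\theta}$, then every maximal solution of \eqref{plant} under the CLBC law \eqref{u}, \eqref{hot} is defined on $[0,\infty)$, and:
\begin{enumerate}
\item The closed loop is uniformly ultimately bounded. More precisely, $\bm x$, $\bm e$, $\bm w$, and the filter states are uniformly bounded, $\|\tilde{\bm\theta}\|\le2c_\theta$, and for $t\ge t_0\ge0$,
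\begin{equation}\label{uub}
\|\bm e(t)\|\le\exp(-(t-t_0))\|\bm e(t_0)\|+\delta.
\end{equation}
\item If partial IE holds at a sampling instant $T_{\rm a}$ and $\mathcal I$ does not change from then on, then $\bm e$ and $\tilde{\bm\theta}_\zeta$ converge to $\bm0$ exponentially on $[T_{\rm a},\infty)$.
\item If IE holds at a sampling instant $T_{\rm e}$, then $\bm e$ and $\tilde{\bm\theta}$ converge to $\bm0$ exponentially on $[T_{\rm e},\infty)$.
\end{enumerate}
All bounds and rates are uniform in $\bm x(0)$, $\hat{\bm\theta}(0)$, and $\bm\theta$.

\begin{IEEEproof}
\emph{Choice of parameters.} Put $d:=2c_\theta$ and $r_1:=c_0+c_{\rm r}$. Let $W$ be the compact set of all $\bm w$ whose entries satisfy $\|\hat{\bm\theta}\|\le3c_\theta$, $\|\hat{\bm\theta}^{(j)}\|\le1$ for $j\ge1$, and $|y_{\rm r}^{(j)}|\le c_{\rm r}$ for $j\ge0$. For $i=1$ to $n$, given $k_1,\dots,k_{i-1}$ and $r_1,\dots,r_i$, let
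\[
K_i:=\{(\bm x_i,\bm w):\bm w\in W,\ |e_j|\le r_j+1\text{ for }1\le j\le i\}.
\]
By (S), this set is already determined and is closed. It is compact, because $x_j=e_j+v_{j-1}(\bm x_{j-1},\bm w)+y_{\rm r}^{(j-1)}$ bounds $x_1,\dots,x_i$ in turn. Again by (S), we can fix $B_i$, before choosing $k_i$, such that on $K_i$
\[
c_0+c_{\rm r}+|g_i|\le B_i,\qquad|e_{i-1}|+d\|\bm\psi_i\|\le B_i.
\]
Now choose
\begin{equation}\label{gains}
k_i\ge2+2B_i+\frac{nB_i^2}{4\delta^2},\qquad r_{i+1}:=k_ir_i+B_i.
\end{equation}
Let $b>0$ bound $\|\Phi\|$ on $K_n$. By (S), $b$ does not depend on $\alpha_1$. Take $\alpha^*$ from Theorem 1 for these $b$ and $d$.

\emph{Invariance.} We claim that, as long as the solution exists,
\begin{equation}\label{box}
\begin{aligned}
|e_i|&<r_i+1&&(1\le i\le n),\\
\|\hat{\bm\theta}^{(j)}\|&<1&&(1\le j\le n-1).
\end{aligned}
\end{equation}
At $t=0$ these derivatives vanish, so $\bm w(0)\in W$. Also $|e_1(0)|\le r_1$, and by \eqref{ev},
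\[
e_{i+1}=k_ie_i+x_{i+1}-y_{\rm r}^{(i)}-g_i\qquad(i<n).
\]
If $|e_j(0)|\le r_j$ for all $j\le i$, then $(\bm x_i(0),\bm w(0))\in K_i$, so $|e_{i+1}(0)|\le k_ir_i+B_i=r_{i+1}$. By induction, \eqref{box} holds at $t=0$.

Suppose that \eqref{box} first fails at $t_1>0$. Part 1) of Theorem 1 gives $\|\tilde{\bm\theta}\|\le d$ and hence $\|\hat{\bm\theta}\|\le3c_\theta$. So on $[0,t_1]$ we have $(\bm x,\bm w)\in K_n$ and $\|\Phi\|\le b$. Part 2) then gives $\|\hat{\bm\theta}^{(j)}(t_1)\|\le1/2$ for $1\le j\le n-1$. Therefore $|e_i(t_1)|=r_i+1$ for some $i$. At $t_1$, \eqref{err} and \eqref{gains} yield
\begin{align*}
\tfrac{d}{dt}|e_i|&\le-k_i(r_i+1)+(r_{i+1}+1)+B_i\\
&=-k_i+2B_i+1<0.
\end{align*}
This is impossible when $|e_i|$ reaches $r_i+1$ from below, which proves the claim.

\emph{Part 1).} By \eqref{box}, $(\bm x,\bm w)$ stays in $K_n$, and $\|\Phi\|\le b$. The remaining states belong to stable linear filters with bounded inputs. So the solution is uniformly bounded and exists on $[0,\infty)$. By \eqref{err}, completion of squares, and \eqref{gains},
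\begin{align*}
\tfrac12\tfrac{d}{dt}\|\bm e\|^2&\le\sum_{i=1}^n\big(-k_ie_i^2+B_i|e_i|\big)\\
&\le-\|\bm e\|^2+\sum_{i=1}^n\frac{B_i^2}{4(k_i-1)}\le-\|\bm e\|^2+\delta^2.
\end{align*}
This gives \eqref{uub}.

\emph{Parts 2) and 3).} Step (i) ensures $\mathcal I(T)\subseteq\mathcal J$ at each sampling instant $T$. So in case 2), (E) holds with $T=T_{\rm a}$. In case 3), every channel is active at $T=T_{\rm e}$, so $\mathcal J=\{1,\dots,N\}$, (E) holds, and $\tilde{\bm\theta}_\zeta=\tilde{\bm\theta}$. In both cases, part 3) of Theorem 1 shows that $\tilde{\bm\theta}_\zeta$ and $\Phi^T\tilde{\bm\theta}$ decay exponentially in $t-T$, with uniform constants. By $\dot{\bm e}=\Lambda\bm e+\Phi^T\tilde{\bm\theta}$, \eqref{semi}, and \eqref{box}, so does $\bm e$.
\end{IEEEproof}

\textit{Remark 1:} Under IE, the slow pole delays learning but does not lower its guaranteed rate. Here $M\ge a(1-\rho)I$ with $a=\kappa_2\sigma$, and $D:=\int_{T_{\rm e}}^\infty\rho\,dt=-H'(0)=\sum_i1/\alpha_i$. So \eqref{diss} gives
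\[
\|\tilde{\bm\theta}(t)\|\le\exp(-a(t-t_0-D))\|\tilde{\bm\theta}(t_0)\|,\quad t\ge t_0\ge T_{\rm e}.
\]
With \eqref{semi}, this bounds $\|(\bm e,\tilde{\bm\theta})(t)\|$ by a constant times $\exp(-\lambda(t-t_0))\|(\bm e,\tilde{\bm\theta})(t_0)\|$ for any $0<\lambda<\min\{1,a\}$.

\textit{Remark 2:} The excitation hypotheses refer to sampling instants because the algorithm inspects $\Psi$ only then. If $\Psi\ge\sigma'I$ at some other time, then $\dot\Psi\ge-b^2I$ gives $\Psi\ge(\sigma'-b^2T_{\rm s})I$ at the next sampling instant. Part 3) then applies whenever $\sigma+b^2T_{\rm s}\le\sigma'$. This condition is not circular, since the $k_i$, $\alpha^*$, and $b$ do not depend on $\sigma$ or $T_{\rm s}$.

\textit{Remark 3:} The gains \eqref{gains} may be very large, and $\alpha^*$ very small. The simulations in \cite{SLWP} show good behavior with moderate gains and a fast filter. A guarantee for such a tuning is not part of \cite[Th.~2]{SLWP} and is not proved here.

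\section{Conclusions}

The semiglobal stability theorem for CLBC follows from three elementary facts. Successively chosen gains make a box of tracking errors invariant while the derivatives of the estimate stay below one. One slow filter pole keeps those derivatives below one half while the errors stay in the box. Once data are recorded in a final stage, the excited parameter errors, and with them the tracking errors, decay exponentially. Less conservative conditions on the gains and the filter are left for further work.

\begin{thebibliography}{99}

\bibitem{KKK} M. Krsti\'c, I. Kanellakopoulos, and P. V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. New York: Wiley, 1995.

\bibitem{Morse} A. S. Morse, ``High-order parameter tuners for the adaptive control of linear and nonlinear systems,'' in \emph{Systems, Models and Feedback: Theory and Applications}. Boston: Birkh\"auser, 1992, pp. 339--364.

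\bibitem{NV} V. O. Nikiforov and K. V. Voronov, ``Adaptive backstepping with a high-order tuner,'' \emph{Automatica}, vol. 37, pp. 1953--1960, 2001.

\bibitem{NGP} V. Nikiforov, D. Gerasimov, and A. Pashenko, ``Modular adaptive backstepping design with a high-order tuner,'' \emph{IEEE Trans. Autom. Control}, vol. 67, pp. 2663--2668, 2022.

\bibitem{PY} Y. Pan and H. Yu, ``Composite learning from adaptive dynamic surface control,'' \emph{IEEE Trans. Autom. Control}, vol. 61, pp. 2603--2609, 2016.

\bibitem{Shen} J. Shen, W. Wang, C. Wen, and J. L\"u, ``Composite learning adaptive control without excitation condition,'' arXiv:2408.01731, 2024 (also titled ``Composite learning adaptive control under non-persistent partial excitation'').

\bibitem{SLWP} T. Shi, S. Li, C. Wen, and Y. Pan, ``Composite learning control with modular backstepping and high-order tuners,'' arXiv:2401.10785.

\bibitem{SWP} T. Shi, C. Wen, and Y. Pan, ``Composite learning backstepping control with guaranteed exponential stability and robustness,'' earlier version of arXiv:2401.10785, Jan. 2024.

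\bibitem{TP} A. Teel and L. Praly, ``Tools for semiglobal stabilization by partial state and output feedback,'' \emph{SIAM J. Control Optim.}, vol. 33, pp. 1443--1488, 1995.

\bibitem{Blanchini} F. Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol. 35, pp. 1747--1767, 1999.

\bibitem{Anderson} B. D. O. Anderson \emph{et al.}, \emph{Stability of Adaptive Systems: Passivity and Averaging Analysis}. Cambridge, MA: MIT Press, 1986.

\bibitem{Tao} G. Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol. 42, p. 698, 1997.

\end{thebibliography}

\end{document}
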